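# Entire Relaxation Path for Separable Bregman Problems: A Quadratic Bound for All Steep Tame Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distribution on $n$ symbols that is closest to a prior in a separable Bregman divergence, among all distributions within a given max-norm distance of an observed one. As this distance varies, the solution traces a path, and we count the points at which the active constraints change. For the relative entropy the path is known to consist of at most $n^2$ line segments. For other divergences it is in general curved. We prove that the worst-case number of change points is $\Theta(n^2)$ for every generator that is *steep* (its derivative diverges at zero) and *tame* (its second derivative is positive and analytic on $(0,1]$, with a convergent expansion in real powers at zero). The constant depends only on the generator. Steepness cannot be dropped: there are tame generators, arbitrarily close to the entropy, for which the count exceeds any prescribed function of $n$ infinitely often. For the Itakura-Saito distance we also localize all change points using a nearly quadratic number of real arithmetic operations.

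## 1 Introduction

Maximum entropy models have a long history in language processing (Berger et al., 1996). Their moment constraints are usually relaxed to intervals, which amounts to $\ell_1$ regularization of the dual (Dudík et al., 2007). The amount of relaxation has to be tuned, so it is useful to know the solution for all of its values. Such paths can be very long. For the Lasso they can have exponentially many segments (Mairal and Yu, 2012).

Dubiner and Singer (2011) found an exception. With one constraint per symbol, the relative entropy path is piecewise linear and has at most $n^2$ segments. They proposed extending the theory to separable Bregman divergences (Censor and Zenios, 1997), and named the Itakura-Saito distance as a target. Dubiner, Gavish, and Singer (2013) showed that for a separable objective the path is still described by a single scalar equation, but cautioned that finding the whole path might not be feasible in that generality.

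The obstacle is curvature. The bound $n^2$, like the quadratic bound for the weighted fused Lasso (Bento et al., 2018), relies on piecewise linearity, which only special objectives possess (Rosset and Zhu, 2007). A straight line passes through a convex cell once, whereas a curve may leave and return many times. Curved paths can be followed numerically (Park and Hastie, 2007; Zhou and Wu, 2014), but to our knowledge no bound on their number of change points was known for a general class of generators.

We show that the quadratic bound survives without linearity, and that it depends on the behavior of the generator at probability zero. Sec. 2 defines the problem. In Sec. 3 we reduce it to counting the zeros of a sum of translates of one function, where all translates but one have nonnegative coefficients. Sec. 4 contains the main result: for a steep tame generator the number of zeros is bounded *independently of the number of terms*, so the path has $O(n^2)$ change points. Sec. 5 gives the explicit bound $96n^2$ for all $\beta$-divergences and for the Fermi-Dirac and Bose-Einstein entropies. Sec. 6 discusses tracking. Sec. 7 proves the matching lower bound for every steep tame generator. In Sec. 8 we show that without steepness no growth rate in $n$ is valid for all tame generators.

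Our zero count builds on two existing ideas. The first is to combine Rolle's theorem with Wronskians (Karlin, 1968; for a recent application see Binyamini et al., 2026), which typically gives bounds that grow with the number of terms. The second is to apply Jensen's formula to a positive mixture, as Dytso et al. (2020) and Polyanskiy and Wu (2020) do for Gaussian and exponential-family kernels. Their bounds grow with the range of the mixture. In our problem the range is unbounded, the kernel is not explicit, and one term may cancel the others almost completely.

## 2 Notations and Problem Setting

Vectors are written in bold and $[n]=\{1,\dots,n\}$, where $n\ge2$. Symbol $j$ has a multiplicity $m_j\ge1$ and a width $w_j>0$. The simplex $\Delta$ is the set of $\mathbf p\ge0$ with $\sum_j m_jp_j=1$. We are given an observed distribution $\mathbf q\in\Delta$ and a strictly positive prior $\mathbf u\in\Delta$.

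A *generator* is a continuous function $\phi:[0,1]\to\mathbb R\cup\{+\infty\}$ with a continuous positive second derivative on $(0,1)$. We write $g=\phi'$ and $V=1/\phi''$, and the divergence is $D(p,u)=\phi(p)-\phi(u)-g(u)(p-u)$. For a tolerance $\delta>0$, which is $1/\nu$ in the notation of Dubiner and Singer, the problem is

$$\min_{\mathbf p\in\Delta}\ \sum_{j=1}^n m_jD(p_j,u_j)\quad\text{s.t.}\quad |p_j-q_j|\le\delta w_j\quad(j\in[n]).\tag{1}$$

The objective is strictly convex, and it is finite at a feasible mixture of $\mathbf q$ and $\mathbf u$. Hence there is a unique solution $\mathbf p(\delta)$. It partitions $[n]$ into

$$I_\pm(\delta)=\{j: p_j=q_j\pm\delta w_j\},\qquad I_0(\delta)=\{j:|p_j-q_j|<\delta w_j\}.$$

A *change point* is a value $\delta>0$ such that the partition is not constant on any neighborhood of $\delta$.

A generator is *steep* if $g(0+)=-\infty$. It is *tame* if $V$ extends to a positive real-analytic function on $(0,1]$ and, for small $p$,

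$$V(p)=\sum_{k\ge1}d_kp^{\kappa_k},\qquad d_1>0.\tag{2}$$

Here the series converges absolutely, and the real exponents $\kappa_1<\kappa_2<\cdots$ are finitely many or tend to infinity. A tame generator is steep exactly when $\kappa_1\ge1$.

The $\beta$-divergences have $V=p^{2-\beta}$. They are tame, and they are steep for $\beta\le1$. The relative entropy is $\beta=1$ and the Itakura-Saito distance is $\beta=0$. By the geometric series, $V$ has an expansion (2) if and only if $\phi''$ does. Therefore any finite positive combination of tame generators is tame, and it is steep as soon as one of its components is.

## 3 Problem Reformulation

Let $\psi$ be the inverse of $g$, extended by $0$ to the left of $g(0+)$ and by $1$ to the right of $g(1-)$. Then $\psi$ is continuous and nondecreasing, and $\psi(t)$ minimizes $\phi(p)-tp$ over $[0,1]$. We call the values $0$ and $1$ *saturated*. Elsewhere $\psi'=V(\psi)$.

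Put $a_j=g(u_j)$ and $\operatorname{cap}(x,r)=\max\{-r,\min\{r,x\}\}$. Following Dubiner et al. (2013), define

$$G(\theta,\delta)=\sum_{j=1}^n m_j\operatorname{cap}\big(\psi(\theta+a_j)-q_j,\ \delta w_j\big).$$

This function is continuous and nondecreasing in $\theta$. It is negative near $-\infty$ and positive near $+\infty$, so it has a root. For any root $\theta$, the vector

$$p_j=q_j+\operatorname{cap}\big(\psi(\theta+a_j)-q_j,\ \delta w_j\big)\tag{3}$$

lies in $\Delta$. Each of its coordinates minimizes $D(p,u_j)-\theta p$ over the permitted interval. Thus (3) is the solution of (1).

We examine one constraint at a time. Fix $i\in[n]$ and a sign $\sigma$, and let $y=q_i+\sigma\delta w_i$. When $0<y<1$, set

$$\theta_{i\sigma}(\delta)=g(y)-a_i,\qquad H_{i\sigma}(\delta)=G(\theta_{i\sigma}(\delta),\delta).\tag{4}$$

If $i\in I_+$, then by (3) every root of $G$ is at least $\theta_{i+}$, so $H_{i+}\le0$. Conversely, if $H_{i+}\le0$, then some root is at least $\theta_{i+}$, so $i\in I_+$. The other sign is symmetric. We have obtained the following test.

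**Lemma 3.1** *If $0<q_i+\sigma\delta w_i<1$, then $i\in I_\sigma(\delta)$ if and only if $\sigma H_{i\sigma}(\delta)\le0$.*

Along the curve $\theta=\theta_{i\sigma}(\delta)$, the tolerance $\delta$ is an affine function of $\psi(\theta+a_i)$. All capped terms of $G$ therefore merge into one translate of $\psi$ and a constant. This leads to functions of the form

$$H(\theta)=c+c_0\psi(\theta+b_0)+\sum_{j=1}^kc_j\psi(\theta+b_j),\qquad c_1,\dots,c_k\ge0,\tag{5}$$

where $k$, $c$, $c_0$ and the shifts $b_j$ are arbitrary. We consider $H$ on the open interval where none of the $k+1$ translates is saturated. The *index* of $\phi$ is the least $K\le\infty$ such that every such $H$ either vanishes identically or has at most $K$ distinct zeros.

**Lemma 3.2** *If $\phi$ has finite index $K$, then every path has at most $4(K+1)(K+3)\,n^2$ change points.*

**Proof** Every change point is a boundary point of one of the $2n$ sets $\{\delta>0:i\in I_\sigma(\delta)\}$. Fix $i$ and $\sigma$, and let $J$ be the open interval of $\delta>0$ on which $0<y<1$. The constraint cannot be active when $y\notin[0,1]$, so at most one boundary point lies outside $J$. On $J$ we use $\theta=\theta_{i\sigma}(\delta)$ as the variable.

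For each $j\ne i$, cut $J$ at the at most two points where $\psi(\theta+a_j)$ starts or stops being saturated. On the resulting parts consider the two functions $\psi(\theta+a_j)-q_j\pm\delta w_j$. On the unsaturated part each has the form (5). On a saturated part each is affine in $\delta$. Cut $J$ also at their isolated zeros. This makes at most $2+2(K+2)$ cuts for each $j$, and at most $(2K+6)n$ open *pieces* altogether.

On a piece, each term of $G$ is either affine in $\delta$ or equal to $m_j(\psi(\theta+a_j)-q_j)$ with an unsaturated translate. So $H_{i\sigma}$ has the form (5), with $b_0=a_i$. By Lemma 3.1, the piece contains at most $K$ boundary points. Adding the cuts and the point outside $J$ gives at most $(K+1)(2K+6)n$ boundary points for each pair $(i,\sigma)$. ∎

## 4 The function $H(\theta)$

In this section $\phi$ is steep and tame, and all constants depend on $\phi$ alone. We first eliminate the term of unknown sign from (5) by differentiation. Each remaining term turns out to be positive when the probabilities are small, and its value there controls its size in a complex neighborhood. Such control passes to positive sums of any length.

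We work in the coordinate $s=\log p$ and define

$$P(s)=V(e^s),\qquad v=e^{-s}P,\qquad A=e^{-s}P',\qquad B=A^2+vA'.$$

If $s=\log\psi(t)$ with $t<g(1)$, then $ds/dt=v(s)$ and

$$\psi'=P(s),\qquad \psi''=P(s)A(s),\qquad \psi'''=P(s)B(s).\tag{6}$$

For sufficiently negative $\operatorname{Re}s$, each of $P,v,A,B$ is an absolutely convergent series of exponentials $e^{\lambda s}$, with finitely many exponents below any bound. *By steepness, all exponents are nonnegative.* Such a series can be differentiated term by term, and if nonzero it is asymptotic to its leading term as $\operatorname{Re}s\to-\infty$.

The four functions are also analytic at every point of $(-\infty,0]$. We can therefore fix $r>0$ so that they are holomorphic near the closure of the convex set

$$S=\{s\in\mathbb C:\operatorname{dist}(s,(-\infty,0])<r\}.$$

On $S$, such a function with leading exponent $\lambda$ is $O(e^{\lambda\operatorname{Re}s})$, as are its first two derivatives. In particular $|v|,|v'|\le L$ on $S$ for some constant $L$.

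Now fix $H$ as in (5). Translate $\theta$ so that its interval is $(-\infty,0)$, and put $s_j(\theta)=\log\psi(\theta+b_j)$ for $\theta\le0$. Among the terms $j\ge1$, discard those with $c_j=0$ and absorb those with $b_j=b_0$ into $c_0$. Two cases are immediate.

- If no term $j\ge1$ remains, then $H$ is constant or strictly monotone.
- If $1,A,B$ are linearly dependent, then by (6) $\psi'$ solves a homogeneous linear differential equation of order at most two with constant coefficients. Since $\psi'>0$ on a half-line, the characteristic roots are real. The function $H'$ solves the same equation, so it vanishes identically or has at most one zero. Hence $H$ is constant or has at most two zeros.

We exclude these cases from now on. By elimination, the span of $1,A,B$ then has a basis $1,X,Y$ in which $X$ and $Y$ have leading terms $e^{\alpha s}$ and $e^{\omega s}$, with $0<\alpha<\omega$. Define

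$$\Gamma(x,y)=P(y)\Big\{X'(x)\,[Y(y)-Y(x)]-Y'(x)\,[X(y)-X(x)]\Big\},\tag{7}$$

$$W(\theta)=\sum_{j=1}^kc_j\,\Gamma\big(s_0(\theta),s_j(\theta)\big).$$

Replacing $X,Y$ by $A,B$ in (7) multiplies $\Gamma$ by a nonzero constant.

To relate $W$ to $H$, write $A_j=A(s_j)$, $B_j=B(s_j)$, $R_j=P(s_j)/P(s_0)$ and $\tau=A_0$, all regarded as functions of $\theta$. Differentiation in $\theta$ gives

$$R_j'=R_j(A_j-A_0),\qquad R_j''=R_j\big[B_j-B_0-2\tau(A_j-A_0)\big],$$

$$\tau'=v(s_0)A'(s_0),\qquad \tau''+2\tau\tau'=v(s_0)B'(s_0).$$

Consequently

$$\tau'R_j''-\tau''R_j'=e^{-s_0}P(s_j)\big\{A'(s_0)(B_j-B_0)-B'(s_0)(A_j-A_0)\big\}.$$

Let $R=H'/P(s_0)=c_0+\sum_{j\ge1}c_jR_j$. Summing the last identity shows that, wherever $\tau'\neq0$, the derivative $(R'/\tau')'$ is a nonvanishing multiple of $W$.

The function $A'$ is analytic, not identically zero, and asymptotic to its leading term. It therefore has a finite number $N_0$ of zeros in $(-\infty,0]$. Since $s_0$ is strictly increasing, the zeros of $\tau'$ divide $(-\infty,0)$ into at most $N_0+1$ intervals. If $H$ has $z$ zeros in one of them, Rolle's theorem gives at least $z-1$ zeros of $R$, then $z-2$ zeros of $R'/\tau'$, then $z-3$ zeros of $W$. Writing $Z(\cdot)$ for the number of distinct zeros in $(-\infty,0)$, we have proved the following.

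**Lemma 4.1** *Outside the two excluded cases, $Z(H)\le Z(W)+4N_0+3$.*

We next need estimates for $\Gamma$ that are uniform whether its arguments are close together or far apart. Let

$$E(x,y)=\min\{1,|x-y|\}^2\exp\big(\kappa_1\operatorname{Re}y+\alpha\operatorname{Re}x+\omega\mu\big),\qquad \mu=\max\{\operatorname{Re}x,\operatorname{Re}y\}.$$

**Lemma 4.2** *There are constants $C_1,C_2>0$ and $s_*<0$ such that*

*(a) $|\Gamma(x,y)|\le C_1E(x,y)$ for all $x,y\in S$;*

*(b) $\Gamma(x,y)\ge C_2E(x,y)$ for all real $x,y\le s_*$.*

**Proof** In both parts $P(y)$ accounts for the factor $e^{\kappa_1\operatorname{Re}y}$, so it suffices to estimate the braces in (7).

(a) If $|x-y|\ge1$, the two products are $O(e^{\alpha\operatorname{Re}x+\omega\mu})$ and $O(e^{\omega\operatorname{Re}x+\alpha\mu})$. The first bound dominates because $(\omega-\alpha)(\mu-\operatorname{Re}x)\ge0$. If $|x-y|<1$, note that the expression and its $y$-derivative vanish at $y=x$. Its second $y$-derivative is $O(e^{(\alpha+\omega)\operatorname{Re}x})$ on the segment from $x$ to $y$, which lies in $S$. Taylor's formula gives the bound.

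(b) Let $Q=Y'/X'$. As $s\to-\infty$,

$$P\sim d_1e^{\kappa_1s},\qquad X'\sim\alpha e^{\alpha s},\qquad Q'\sim\tfrac{\omega(\omega-\alpha)}{\alpha}\,e^{(\omega-\alpha)s}.$$

Choose $s_*$ so that each left side is at least half of its right side for $s\le s_*$. The expression in braces equals

$$X'(x)\int_x^y\!\int_x^tX'(t)\,Q'(t')\,dt'\,dt.$$

For either order of $x$ and $y$, this is the integral of a positive function over a triangle. Put $\ell=\min\{1,|x-y|\}$. The part of the triangle where $t,t'\in[\mu-\ell,\mu]$ has area $\ell^2/2$. On that part $X'(t)Q'(t')$ is at least a positive constant times $e^{\omega\mu}$. Since $X'(x)\ge\alpha e^{\alpha x}/2$, the claim follows. ∎

**Theorem 4.3** *Every steep tame generator $\phi$ has finite index. Hence there is a constant $C_\phi$ such that, for all $n,\mathbf m,\mathbf w,\mathbf u,\mathbf q$, the path of (1) has at most $C_\phi n^2$ change points.*

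**Proof** By Lemmas 3.2 and 4.1, it suffices to bound $Z(W)$. Let $T=\int_{s_*}^0ds/v(s)$. Since $s_j(0)\le0$ and $s_j'=v(s_j)$, we have $s_j(\theta)\le s_*$ for all $j$ and all $\theta\le-T$. Also $s_j\ne s_0$ for $j\ge1$. By Lemma 4.2(b), $W>0$ on $(-\infty,-T]$.

Let $\Omega\subset\mathbb C$ be the open $r/(2L)$-neighborhood of $[-T,0]$, and let $d$ be its diameter. On the disc of radius $r/(2L)$ about any point of $[-T,0]$, Picard's theorem for $s'=v(s)$ extends $s_j$ holomorphically, with values in $S$. These extensions agree on overlaps, since they agree on real segments. So each $s_j$ is a holomorphic map $\Omega\to S$.

For $\theta\in\Omega$, integrate along the segment from $-T$ to $\theta$. The bounds $|v|,|v'|\le L$, the convexity of $S$ and Grönwall's inequality give

$$|s_j(\theta)-s_j(-T)|\le Ld,\qquad |s_j(\theta)-s_0(\theta)|\le e^{Ld}\,|s_j(-T)-s_0(-T)|.$$

Thus the value of $E(s_0,s_j)$ at $\theta$ is at most $e^{(2+\kappa_1+\alpha+\omega)Ld}$ times its value at $-T$. We apply Lemma 4.2(a) at $\theta$ and Lemma 4.2(b) at $-T$ to get

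$$\big|\Gamma(s_0(\theta),s_j(\theta))\big|\le C\,\Gamma\big(s_0(-T),s_j(-T)\big),$$

where $C$ does not depend on the shifts. Multiplying by $c_j>0$ and summing yields

$$|W(\theta)|\le C\,W(-T)\qquad(\theta\in\Omega).\tag{8}$$

Map $\Omega$ conformally onto the unit disc, sending $-T$ to $0$. The image of $[-T,0]$ lies in a concentric closed disc of some radius $\rho<1$. By (8) and Jensen's formula, $W$ has at most $\log C/\log(1/\rho)$ zeros in $[-T,0]$. Both $C$ and $\rho$ depend only on $\phi$. ∎

## 5 Classical Divergences

For the standard divergences a direct convexity argument gives an explicit constant. It also covers some generators outside Theorem 4.3, namely the $\beta$-divergences with $\beta>1$ and the Fermi-Dirac entropy, for which $V=p(1-p)$. The Bose-Einstein entropy has $V=p(1+p)$.

**Theorem 5.1** *If $V=p^\kappa$ with $\kappa\in\mathbb R$, or $V=p(1+\lambda p)$ with $\lambda\ge-1$, then the index is at most $3$ and every path has at most $96n^2$ change points.*

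**Proof** Use $y=\psi(\theta+b_0)$ as the variable in (5), and write $\psi(\theta+b_j)=f_j(y)$. Then $dH/dy=c_0+\sum_jc_jf_j'(y)$.

If $V=p(1+\lambda p)$, then $g(p)=\log\frac{p}{1+\lambda p}$ up to a constant. Hence $f_j=r_jy/(1+t_jy)$ for constants $r_j>0$ and $t_j$. Since $f_j'''=6r_jt_j^2/(1+t_jy)^4\ge0$, the function $dH/dy$ is convex in $y$. This includes $V=p$.

If $V=p^\kappa$ with $\kappa\ne1$, then $f_j^{1-\kappa}=y^{1-\kappa}+t_j$ for a constant $t_j$. Hence $f_j'=(1+t_jz)^{\gamma}$, where $z=y^{\kappa-1}$ and $\gamma=\kappa/(1-\kappa)$. These functions are all convex in $z$ or all concave in $z$, according to the sign of $\gamma(\gamma-1)$.

An analytic function that is convex or concave on an interval either vanishes identically or has at most two zeros. So $H$ is constant or has at most three zeros. Lemma 3.2 completes the proof. ∎

## 6 Homotopy Tracking

For a generator of finite index, the proof of Lemma 3.2 is also a procedure. For each of the $2n$ constraints we compute and sort the cuts, and then solve $H_{i\sigma}=0$ on each piece. All change points are thus found by solving $O(n^2)$ scalar equations, each with $O(n)$ terms and $O(1)$ isolated roots. The $2n$ sweeps are independent of one another.

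Once the partition is known and $I_0$ is nonempty, $\mathbf p$ is given by (3), where $\theta$ solves

$$\sum_{j\in I_0}m_j\psi(\theta+a_j)=\mathcal Q-\delta\mathcal M,\qquad \mathcal Q=\sum_{j\in I_0}m_jq_j,\quad \mathcal M=\sum_{j\in I_+}m_jw_j-\sum_{j\in I_-}m_jw_j,$$

and the coordinates in $I_\pm$ are held at their bounds. Evaluating each of the $O(n^2)$ equations term by term would take cubic time. For the Itakura-Saito distance the evaluations can be shared. We count arithmetic operations, comparisons and square roots on real numbers at unit cost.

**Theorem 6.1** *Consider the Itakura-Saito distance with unit widths, and let $0<\epsilon<1/2$. In $O(n^2\log^3n\,\log(1/\epsilon))$ operations in total, one can compute for every $(i,\sigma)$ a decomposition of the $\delta$-axis into $O(n)$ intervals. Each interval either has length at most $\epsilon$, or carries a correct label stating that $i\in I_\sigma$ throughout or that $i\notin I_\sigma$ throughout.*

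**Proof** Fix $(i,\sigma)$ and use the variable $y=q_i+\sigma\delta\in(0,1)$. An unsaturated translate equals $y/(1+t_jy)$, where $t_j=1/u_j-1/u_i$. The cuts of Lemma 3.2 therefore solve linear or quadratic equations. On each piece, $H_{i\sigma}$ is an affine function plus a sum of terms $m_jy/(1+t_jy)$, none of which has a pole on the closed piece. After sorting the cuts, we obtain the affine parts by running sums.

As in Theorem 5.1, $H_{i\sigma}''$ is monotone on a piece. By bisection we enclose its sign change, if there is one, in an interval of length at most $\epsilon$. On the at most two remaining intervals $H_{i\sigma}'$ is monotone, and we treat it in the same way. On the at most four intervals that then remain, $H_{i\sigma}$ is monotone, and we bisect on the test of Lemma 3.1.

We run all pieces simultaneously. There are $O(\log(1/\epsilon))$ rounds, each requesting $O(1)$ values per piece. Every term is present on $O(1)$ runs of consecutive pieces. In a balanced binary tree over the pieces, we assign it to $O(\log n)$ nodes whose leaf sets partition those runs. Each requested point is sent to the $O(\log n)$ nodes above its piece.

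A node with $k$ terms and $l$ points brings its terms to a common denominator and applies fast multipoint evaluation (Borodin and Moenck, 1974). This takes $O((k+l)\log^2n)$ operations. A round therefore costs $O(n\log^3n)$, and there are $2n$ pairs $(i,\sigma)$. ∎

## 7 Number of change points in the worst case

The bound of Theorem 4.3 has the right order for each generator separately. We use one group of symbols to create a zigzag, which drives every symbol of a second group in and out of $I_+$.

**Theorem 7.1** *For every steep tame generator there are instances on $n$ symbols, with unit multiplicities and widths, that have at least $(1/16-o(1))n^2$ change points.*

**Proof** Let $n\ge11$, and let $N$ be the largest even integer with $4N+3\le n$. For a small $\epsilon>0$ we set $q_j=u_j+\epsilon\rho_j$, with the following symbols.

1. There are $N$ test symbols $i=1,\dots,N$, with $u_i=1/(2N)$ and $\rho_i=i/N^2$.
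2. There are $n-N-1$ light symbols, each with prior $\sqrt\epsilon$. For each $k\in[N]$, two of them have $\rho=(-1)^{k+1}(2k-1)$. Another $N+2$ have $\rho=2N$, and the rest have $\rho=0$.
3. The last symbol takes the remaining prior mass, and its $\rho$ makes $\sum_j\rho_j=0$. The other values sum to more than $2N(N+1)$, so this $\rho$ is less than $-2N$.

For small $\epsilon$, both $\mathbf u$ and $\mathbf q$ are positive distributions.

Fix a test symbol $i$ and let $\delta=\epsilon x$ with $1\le x\le2N-1$. Then $\theta=\theta_{i+}(\delta)$ is positive and $O(\epsilon)$. Test symbol $l$ contributes exactly $\epsilon(x-\max\{\rho_l-\rho_i,0\})$ to $H_{i+}$. The last symbol contributes $\epsilon x$.

Steepness and tameness give $V(p)\le Cp$ on $(0,1]$. A light symbol therefore satisfies

$$0\le\psi(\theta+a_j)-u_j\le\sqrt\epsilon\,(e^{C\theta}-1)=o(\epsilon),$$

and contributes $\epsilon\operatorname{cap}(-\rho_j,x)+o(\epsilon)$. Summing the contributions, $H_{i+}(\epsilon x)/\epsilon\to z(x)-t_i$ uniformly in $x$ as $\epsilon\to0$, where

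$$z(x)=2\sum_{k=1}^N(-1)^k\min\{x,2k-1\}-x,\qquad t_i=\frac{(N-i)(N-i+1)}{2N^2}.$$

We have $z(1)=-1$, and $z$ has slope $(-1)^{k+1}$ on $(2k-1,2k+1)$ for $1\le k<N$. So $z$ travels between $-1$ and $1$ exactly $N-1$ times. The levels $t_i$ are distinct and lie in $[0,1/2)$. The functions $z-t_i$ thus change sign at $N(N-1)$ distinct points in total.

Choose disjoint small neighborhoods of these points. For sufficiently small $\epsilon$, Lemma 3.1 gives a change point $\delta$ with $\delta/\epsilon$ in each of them. ∎

## 8 Generators that are not steep

A function $V$ that is positive and analytic on the closed interval $[0,1]$ defines a tame generator with no singularity at all. Nevertheless its paths can be far longer than those of Sec. 4, even when $V$ is close to the function $V(p)=p$ of the relative entropy.

**Theorem 8.1** *Let $0<\epsilon\le1/2$ and let $f:\mathbb N\to\mathbb N$ be arbitrary. There is a generator whose $V$ is positive and real-analytic on $[0,1]$, with $|V(p)-p|\le2\epsilon$, that has the following property. For infinitely many $n$, some instance on $n$ symbols with unit multiplicities and widths has at least $f(n)$ change points.*

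We build $\psi$ from exponentials that satisfy a common mean-value identity, as in the theory of mean-periodic functions (Schwartz, 1947). A finite alphabet cancels the first few exponentials exactly and exposes the next one, which oscillates very quickly. For a related failure of zero bounds for analytic functions, see Gwoździewicz et al. (1999).

Put $x_j=8^{-j}$ and $b=1+\sum_{j\ge1}(e^{x_j}-1)$, and define

$$\chi(\lambda)=1-b\lambda+\sum_{j\ge1}\big(e^{\lambda x_j}-1\big).$$

Note that $\chi(1)=0$. For $N\ge2$ and $\mathbf a=(a_1,\dots,a_N)$, define the finite analogue

$$\chi_{\mathbf a}(\lambda)=\sum_{j=1}^Ne^{\lambda a_j}-(N-1)e^{\lambda a_0},\qquad a_0=\frac b{N-1}.$$

**Lemma 8.2** *(a) The function $\chi$ has a sequence of zeros whose real and imaginary parts both tend to $+\infty$.*

*(b) Let $\lambda_0=1$, and let $\lambda_1,\dots,\lambda_k$ be distinct zeros of $\chi$ in the open upper half-plane, where $k\ge0$. For every large $N$ there are $a_j\in(x_j/2,2x_j)$, $j\in[N]$, with $\chi_{\mathbf a}(\lambda_l)=0$ for $0\le l\le k$.*

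**Proof** (a) The function $\chi$ is entire and of exponential type. On any half-plane $\operatorname{Re}\lambda\le\text{const}$, its $j$th summand is $O(\min\{1,|\lambda|x_j\})$. Hence $\chi(\lambda)=-b\lambda+O(\log|\lambda|)$ there, for large $|\lambda|$. For $\operatorname{Re}\lambda\ge1$ we have $\chi(\lambda)=e^{\lambda/8}+O(|\lambda|e^{\operatorname{Re}\lambda/64})$. So every left half-plane and every horizontal strip contains only finitely many zeros.

If there were finitely many zeros in all, Hadamard's theorem would make $\chi$ a polynomial times an exponential. Then $\lambda^{-1}\log|\chi(\lambda)|$ would have the same limit at both ends of the real axis. These limits are $1/8$ and $0$, so there are infinitely many zeros. They are symmetric about the real axis, and the claim follows.

(b) Let $\gamma(x)=(e^{\lambda_lx})_{l=0}^k$, a curve in the real vector space $\mathbb R\times\mathbb C^k$. The vectors $\gamma'(x_j)$ span this space. Otherwise a nontrivial combination of $e^x$, the $e^{\lambda_lx}$ and their conjugates would vanish at every $x_j$. It would then vanish identically, contradicting the linear independence of distinct exponentials.

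Choose $J$ so that the first $J$ of these vectors span. The map $(a_1,\dots,a_J)\mapsto\sum_{j\le J}\gamma(a_j)$ is then a submersion at $(x_1,\dots,x_J)$. The image of the box $\prod_{j\le J}(x_j/2,2x_j)$ thus contains a fixed neighborhood of $\sum_{j\le J}\gamma(x_j)$.

With the choice $a_j=x_j$ for all $j\in[N]$, we have $\chi_{\mathbf a}(\lambda_l)\to\chi(\lambda_l)=0$ as $N\to\infty$. For large $N$ the residual can therefore be cancelled by moving $a_1,\dots,a_J$ within the box. ∎

**Proof of Theorem 8.1** We take

$$\psi(t)=\epsilon\big(e^t-1+h(t)\big),\qquad h(t)=\sum_{k\ge1}\frac{\eta_k}2\big(e^{\lambda_kt}+e^{\bar\lambda_kt}-2\big),$$

where the zeros $\lambda_k$ of $\chi$ and the numbers $\eta_k>0$ are chosen below. Let $T=\log(2+1/\epsilon)$. We require the $k$th term of $h$ and its derivative to be at most $2^{-k-1}$ in modulus on the disc $|t|\le T+1$.

Then $h$ is analytic, $h(0)=0$, and $|h|,|h'|\le1/2$ on $[0,T]$. So $\psi'\ge\epsilon/2$ there, and $\psi$ maps some interval $[0,t_1]\subset[0,T]$ onto $[0,1]$. We define the generator by letting $g$ be the inverse of this map. Since $V(\psi)=\psi'=\psi+\epsilon(1+h'-h)$, the function $V$ is as claimed. Whatever the later choices, we have $\epsilon/2\le\psi'\le2$ on $[0,t_1]$, and hence $t_1\ge1/2$.

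*The instance of stage $k\ge1$.* Apply Lemma 8.2(b) to $\lambda_0,\dots,\lambda_{k-1}$. Take $N$ larger than at all earlier stages, and large enough that $a_0<1/16$. Then $a_1$ is the unique largest of $a_0,\dots,a_N$, so $\chi_{\mathbf a}(\lambda)\ne0$ whenever $\operatorname{Re}\lambda$ is large.

The instance has $n=2N+3$ symbols. Symbols $j=0,\dots,N$ have priors $u_j=\psi(a_j)\in[\epsilon a_j/2,\,2a_j]$. These sum to at most $1/8+4/7<3/4$. The other $N+2$ symbols share the remaining mass equally. Fix $\delta_0>0$ with

$$\delta_0\le\frac\epsilon2\min_{0\le j\le N}a_j,\qquad (3N+4)\,\delta_0\le\frac1{4(N+2)}.$$

Define $q_j-u_j$ to be

- $-\delta_0$ for symbol $0$;
- $-(1-1/N)\delta_0$ for symbols $1,\dots,N$;
- $4\delta_0$ for the next $N+1$ symbols;
- $-(3N+4)\delta_0$ for the last symbol.

These differences sum to zero and $\mathbf q\ge0$, so $\mathbf q\in\Delta$. The numbers $N$, $\mathbf a$ and $\delta_0$ do not depend on $\lambda_l$ or $\eta_l$ for $l\ge k$.

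Let $0<\theta\le\bar\theta=\delta_0/(2N)$ and $\delta=\psi(\theta+a_0)-q_0$, so that $\theta=\theta_{0+}(\delta)$. Every translate $\psi(\theta+a_j)$ lies between $u_j$ and $u_j+\delta_0/N$. Thus $\delta$ increases with $\theta$ and stays in $(\delta_0,2\delta_0)$. Symbols $1,\dots,N$ are uncapped, the next $N+1$ symbols contribute $-\delta$ each, and symbol $0$ and the last symbol contribute $+\delta$ each. Therefore

$$\begin{aligned}H_{0+}(\delta)&=\sum_{j=1}^N\big[\psi(\theta+a_j)-\psi(a_j)\big]-(N-1)\big[\psi(\theta+a_0)-\psi(a_0)\big]\\&=\epsilon\sum_{l\ge k}\eta_l\operatorname{Re}\big[\chi_{\mathbf a}(\lambda_l)\,(e^{\lambda_l\theta}-1)\big].\end{aligned}\tag{9}$$

The exponentials with $l<k$, including $e^t$, have cancelled by the choice of $\mathbf a$.

*The choice of $\lambda_k$ and $\eta_k$.* By Lemma 8.2(a) there is a new zero $\lambda_k$ of $\chi$ with

$$\operatorname{Re}\lambda_k>0,\qquad \chi_{\mathbf a}(\lambda_k)\ne0,\qquad \operatorname{Im}\lambda_k\ge\pi\,(f(n)+1)/\bar\theta.$$

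The number $\chi_{\mathbf a}(\lambda_k)e^{\lambda_k\theta}$ is then real, with alternating signs, at $f(n)+1$ points of $(0,\bar\theta]$. Since $|e^{\lambda_k\theta}|>1$, the term $l=k$ of (9) has the same signs at these points. Once $\eta_k$ is fixed, let $\mu_k>0$ be the least modulus of that term at these points.

For every $l>k$, we require $\eta_l$ to be so small that term $l$ of (9) is at most $2^{-l}\mu_k$ in modulus on $[0,\bar\theta]$. Each $\eta_l$ is chosen after $\lambda_l$ and is subject to finitely many positive upper bounds, so the construction can be carried out.

For the resulting generator, (9) alternates in sign at $f(n)+1$ increasing values of $\delta$. By Lemma 3.1, the instance of stage $k$ has at least $f(n)$ change points. This holds for every $k$. ∎

## 9 Conclusions

The quadratic bound for the maximum entropy relaxation path holds for every steep tame separable Bregman objective, and its order is attained for each of them. Piecewise linearity is replaced by two other facts: all translates but one enter the optimality test with positive weight, and steepness makes their transformed contributions agree in sign near probability zero. Without steepness, analyticity alone implies no growth bound in $n$.

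Some questions remain open. Tameness excludes logarithmic factors in the expansion of $V$, and we do not know whether Theorem 4.3 extends to them. Theorems 5.1 and 8.1 show that generators that are not steep can behave either way, and a criterion that separates the two behaviors is missing. Finally, constraints on nested groups of symbols, as in context trees, produce tests with many terms of each sign, to which our argument does not apply.
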